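# A Time-Indexed Formulation for Single-Machine Scheduling Problems: Compact Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Van den Akker, Hurkens, and Savelsbergh [1995] use enumeration to separate the facet inducing inequalities with right-hand sides 1 and 2 of the time-indexed polytope of partial schedules. In this paper, we give an explicit linear relaxation that implies all valid inequalities with integral coefficients and right-hand side at most $k$, and whose size is linear in the planning horizon $T$. For $n$ jobs its size is $O(n^2T)$ if $k=1$, $O(n^3T)$ if $k=2$, and $n^{O(k^4)}T$ in general. A relaxation of size $n^{O(k^5)}T$ implies every valid inequality, whatever its coefficients, whose support contains no partial schedule of more than $k$ jobs. We also prove two lower bounds. In the worst case the exponent of $n$ must grow at least linearly with $k$, even for semidefinite relaxations. A linear formulation that imposes exactly the facets with right-hand side at most $k$ may need size doubly exponential in $k$, on instances where ours is singly exponential in a polynomial of $k$.

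*Key words:* scheduling, separation, extended formulations.

## 1 Introduction

In a single-machine scheduling problem, jobs compete for a machine that can process only one of them at a time. Time-indexed formulations of such problems have a variable for every job and every period in which it may start. They give strong lower bounds, but the planning horizon $T$ is often much larger than the number $n$ of jobs, so it matters how the cost of strengthening them depends on $T$. Their polyhedral study goes back to Sousa and Wolsey [1992] and, for jobs of equal length, to Crama and Spieksma [1996].

Van den Akker, Van Hoesel, and Savelsbergh [1999] characterized the facet inducing inequalities with right-hand sides 1 and 2 of the polytope of partial schedules. Waterer, Johnson, Nobili, and Savelsbergh [2002] identified these as clique and lifted 5-hole inequalities. Van den Akker, Hurkens, and Savelsbergh [1995] turned the characterization into separation algorithms. One of their three classes with right-hand side 2 has $O(n^2T^4p_{\max}^2)$ members, and they bound the number of members to be checked by the sixth power of the number of fractional variables.

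In this paper, we show that all inequalities with right-hand sides 1 and 2 are implied by one linear program of size $O(n^3T)$. More generally, all valid inequalities with integral coefficients and right-hand side at most $k$ are implied by a linear program of size $n^{O(k^4)}T$. The program is in general stronger than these inequalities, and we prove that imposing or separating exactly the facets among them is much harder.

The closest general result that we know is the decomposition theorem of Karlin, Mathieu, and Nguyen [2011] for the Lasserre hierarchy. It yields a semidefinite program of size $(nT)^{O(k)}$ that implies the same inequalities. In our linear program, the exponent of $T$ is 1 for every $k$.

The construction combines known ideas. It uses the networks of state-space relaxation (Abdul-Razaq and Potts [1988], Ibaraki and Nakamura [1994]) and links them as in Sherali and Adams [1990]. Its first level is analogous to a formulation of Godinho, Gouveia, and Pesneau [2014] for the time-dependent traveling salesman problem. Our contribution is the analysis of its strength. This rests on a fractional version of the idea behind representative families (Monien [1985]).

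Section 2 defines the relaxations and states the results. Section 3 proves the upper bounds and Section 4 the lower bounds.

## 2 A time-indexed formulation and its extensions

Let $N=\{1,\dots,n\}$ be the set of jobs, with positive integral processing times $p_j\le T$. Period $t$ is the time interval $[t-1,t]$. A *start* is a pair $(j,t)$ with $1\le t\le T-p_j+1$; it occupies the periods $t,\dots,t+p_j-1$. A *partial schedule* is a set of starts whose incidence vector satisfies

$$\sum_t x_{jt}\le 1\qquad (j\in N),\tag{1}$$

$$\sum_{j}\sum_{s=t-p_j+1}^{t}x_{js}\le 1\qquad(t=1,\dots,T).\tag{2}$$

Let $P$ be the convex hull of these vectors. Complete schedules are obtained by requiring equality in (1).

Replacing the negative coefficients of a valid inequality $ax\le\beta$ by zero keeps it valid and strengthens it for $x\ge0$. We therefore assume that $a\ge 0$. The *support* of the inequality is the set of starts with positive coefficient. The *weight* of a partial schedule is the sum of the coefficients of its starts. By $R_k$ we denote the set of all $x\geq0$ that satisfy every facet inducing inequality with integral coefficients and right-hand side at most $k$. We write $x(V)$ for $\sum_{v\in V}x_v$, and $S+j$ and $S-j$ for adding and removing one element.

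Consider the network with nodes $0,\dots,T$ and two kinds of arcs. Each start $e=(j,t)$ is an arc from $t-1$ to $t-1+p_j$, and we put $J_e=\{j\}$. Each period $t$ gives an idle arc $e$ from $t-1$ to $t$, with $J_e=\emptyset$ and $a_e=0$. Let $\delta^+(t)$ and $\delta^-(t)$ be the sets of arcs leaving and entering node $t$.

Fix a *level* $d\ge1$. For each arc $e$ and all $X\subseteq D\subseteq N$ with $|D|\le d$, we introduce a variable $y(e,D,X)\ge0$. It indicates that arc $e$ is used and that $X$ is the set of jobs of $D$ completed before $e$. The constraints are

$$y(e,\emptyset,\emptyset)=x_{jt}\qquad(e=(j,t)),\tag{3}$$

$$y(e,D,X)=y(e,D+i,X)+y(e,D+i,X+i)\qquad(|D|<d,\ i\notin D),\tag{4}$$

$$y(e,D,X)=0\qquad(J_e\cap X\neq\emptyset),\tag{5}$$

$$\sum_{e\in\delta^+(t)}y(e,D,X)=\sum_{e\in\delta^-(t)}\ \sum_{X':\,X'\cup(J_e\cap D)=X}y(e,D,X')\qquad(0<t<T),\tag{6}$$

$$\sum_{e\in\delta^+(0)}y(e,D,X)=\begin{cases}1&\text{if }X=\emptyset,\\0&\text{otherwise.}\end{cases}\tag{7}$$

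Let $Q_d$ be the projection of this system onto $x$. A partial schedule is a path from $0$ to $T$ and defines a solution in the indicated way, so $P\subseteq Q_{d+1}\subseteq Q_d$. There are at most $(n+1)T$ arcs and at most $\sum_{i\le d}2^i\binom ni<8n^d$ pairs $(D,X)$. Hence the system has $O(n^{d+1}T)$ variables and constraints.

**Theorem 1** *Let $d(1)=1$, $d(2)=2$, and $d(k)=\lfloor (k+1)^4/8\rfloor$ for $k\ge3$. Every valid inequality for $P$ with integral coefficients and right-hand side at most $k$ is valid for $Q_{d(k)}$.*

Thus one linear program gives a bound at least as strong as that of a cutting plane algorithm that has exhausted all these inequalities. This remains so if we require equality in (1) or fix variables to model release dates and deadlines.

The theorem also gives a separation algorithm. For a given point $\tilde x$, we solve (3)–(7) with $x=\tilde x$. If the system is feasible, then $\tilde x$ satisfies all inequalities of the theorem. Otherwise Farkas' lemma yields a violated valid inequality for $P$, possibly with a larger right-hand side. The running time is polynomial in $n^{d(k)}T$ and the encoding length of $\tilde x$, with a degree independent of $k$.

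The next theorem puts no restriction on the coefficients or the right-hand side.

**Theorem 2** *Let $ax\le\beta$ be valid for $P$, with real $a\ge0$. If its support contains no partial schedule of more than $k$ jobs, where $k\ge1$, then it is valid for $Q_d$ with $d=\lfloor (k+1)^5/15\rfloor$.*

A *formulation* of a set is a system whose solution set projects onto it. Its *size* is the number of inequalities if it is linear, and the order of the matrix if it is semidefinite.

**Theorem 3** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $k$, there are instances with arbitrarily large $n$ and $T\le 6n$ on which every linear or semidefinite formulation of a set $Q$ with $P\subseteq Q\subseteq R_k$ has size at least $n^{\gamma k}$.*

**Theorem 4** *Let $k$ be part of the input, and consider instances with $n=k+1$ and $T=2^{O(k)}$.*

*(a) It is NP-hard to decide whether a given point that satisfies (1) and (2) lies outside $R_k$, even if $T$ is written in unary. Under the Exponential Time Hypothesis, this cannot be decided in time $(nT)^{2^{o(k)}}$.*

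*(b) For infinitely many $k$, there is such an instance on which every linear formulation of $R_k$ has size $2^{2^{\Omega(k)}}$.*

On these instances, the stronger relaxation $Q_{d(k)}$ has a formulation of size $2^{k^{O(1)}}$.

## 3 Potentials

We prove validity for $Q_d$ by means of a potential $\Phi_t(S)$, which bounds the weight collected by time $t$ when $S$ is the set of completed jobs.

As an illustration, consider an inequality with right-hand side 1. Its support consists of the starts of job 1 that occupy at least one of the periods $l,\dots,u$ and the starts of other jobs that occupy all of them. Let $\Phi_t(S)=0$ for $t<l$ and $\Phi_t(S)=1$ for $t\ge u$. For $l\le t<u$, let $\Phi_t(S)$ indicate whether $1\in S$. The potential never decreases along a schedule, and it increases by one on every arc of the support. To evaluate it, we have to inspect only one job.

In general, a potential may depend on many jobs. We shall construct one that can be evaluated by inspecting few jobs, chosen adaptively.

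### 3.1 Certificates of validity

For $X\subseteq D\subseteq N$, let $\chi_{D,X}(S)$ be 1 if $S\cap D=X$ and 0 otherwise. Let $\mathcal P_d$ be the linear span of the functions $\chi_{D,X}$ with $|D|\le d$. We call a function *$d$-simple* if it is a nonnegative combination of them.

A function has *depth* at most $d$ if it is computed by a decision tree that asks at most $d$ questions of the form "is $j\in S$?". Summing over the leaves shows that such a function lies in $\mathcal P_d$, and that it is $d$-simple if it is nonnegative. The substitutions $S\mapsto S\cup J_e$ and $S\mapsto S\setminus J_e$ preserve membership in $\mathcal P_d$ and $d$-simplicity, and they do not increase depth.

**Lemma 1** *Let $\Phi_0,\dots,\Phi_T\in\mathcal P_d$, where $\Phi_0(\emptyset)=0$ and $\beta-\Phi_T$ is $d$-simple. Suppose that for every arc $e$, from $s$ to $t$, the function*

$$\Delta_e(S)=\Phi_t(S\cup J_e)-\Phi_s(S\setminus J_e)-a_e$$

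*is $d$-simple. Then $ax\le\beta$ is valid for $Q_d$.*

**Proof.** Let $(x,y)$ satisfy (3)–(7). The functions $\chi_{D,D}$ with $|D|\le d$ form a basis of $\mathcal P_d$. For each arc $e$, define a linear functional $L_e$ by $L_e(\chi_{D,D})=y(e,D,D)$.

For $i\in D\setminus X$, we have $\chi_{D,X}=\chi_{D-i,X}-\chi_{D,X+i}$. By (4) and induction on $|D\setminus X|$, it follows that $L_e(\chi_{D,X})=y(e,D,X)$. Hence $L_e$ is nonnegative on $d$-simple functions.

For $\varphi\in\mathcal P_d$, write $\varphi^e(S)=\varphi(S\cup J_e)$. By (5), the functions $\varphi(S)$ and $\varphi(S\setminus J_e)$ have the same value under $L_e$. By (6) and (7),

$$\sum_{e\in\delta^+(t)}L_e(\varphi)=\sum_{e\in\delta^-(t)}L_e(\varphi^e)\quad(0<t<T),\qquad\sum_{e\in\delta^+(0)}L_e(\varphi)=\varphi(\emptyset).$$

Each of these three statements is linear in $\varphi$ and immediate for $\varphi=\chi_{D,X}$.

Now add the inequalities $L_e(\Delta_e)\ge0$ over all arcs. The terms at the nodes $1,\dots,T-1$ cancel, and we obtain

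$$ax\le\sum_{e\in\delta^-(T)}L_e(\Phi_T^e)-\Phi_0(\emptyset)\le\beta\sum_{e\in\delta^-(T)}L_e(1)=\beta.$$

The last equality holds because the values $L_e(1)$ form a unit flow. $\square$

### 3.2 Fractional covers

Let $\mathcal F$ be a family of nonempty sets of jobs, and let $S\subseteq N$. Define

$$\tau(\mathcal F,S)=\min\{\lambda(N)\mid \lambda\ge0,\ \lambda_j=0\ (j\in S),\ \lambda(A)\ge1\ (A\in\mathcal F)\}.$$

This value is $\infty$ if $S$ contains a member of $\mathcal F$, and it is $0$ if $\mathcal F$ is empty. It does not decrease when $\mathcal F$ or $S$ grows. We shall take for $\mathcal F$ the job sets of the partial schedules that reach a given weight by a given time. A large value of $\tau$ then means that the jobs outside $S$ cannot easily block all of them.

**Lemma 2** *Suppose that for every $A\in\mathcal F$ with $j\notin A$, the set $A+j$ contains a member of $\mathcal F'$. Then $\tau(\mathcal F',S+j)\ge\tau(\mathcal F,S-j)-1$.*

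**Proof.** Let $\lambda$ be feasible for $(\mathcal F',S+j)$. If $A\in\mathcal F$ and $j\notin A$, then $\lambda(A)=\lambda(A+j)\ge1$. Raising $\lambda_j$ from 0 to 1 therefore gives a feasible solution for $(\mathcal F,S-j)$. $\square$

The next lemma is the reason for using fractional covers. Its proof combines a standard counting argument for hypergraphs (see Füredi [1988]) with the decision tree construction of Blum and Impagliazzo [1987].

**Lemma 3** *Let $w$ and $b$ be positive integers, and let all members of $\mathcal F$ have at most $w$ elements. Let $f(S)=1$ if $\tau(\mathcal F,S)>b$, and $f(S)=0$ otherwise. Then $f$ has depth at most $(wb)^2$.*

**Proof.** The dual program maximizes $\sum_A\mu_A$ over $\mu\ge0$, subject to the condition that the *load* $\sum_{A\ni j}\mu_A$ of every job $j\notin S$ is at most 1. The total load of all jobs is at most $w\sum_A\mu_A$.

Suppose that $f(S)=0$, and take optimal solutions $\lambda$ and $\mu$. By complementary slackness, every job in $B=\{j\mid\lambda_j>0\}$ has load 1. Hence $|B|\le wb$. The set $B$ is disjoint from $S$, and $f$ vanishes on every set disjoint from $B$. Call any set of at most $wb$ jobs with the latter property a *blocking set*.

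Suppose that $f(S)=1$. There is a dual solution of value greater than $b$, and by scaling we may assume that its value is less than $b+1/w$. The set $C$ of jobs with load greater than 1 satisfies $C\subseteq S$ and $|C|\le wb$. The same dual solution shows that $f(C)=1$. Therefore $C$ meets every blocking set.

We evaluate $f$ as follows. A blocking set is *available* if none of its jobs is known to be in $S$. In each of at most $wb$ rounds, we choose an available blocking set and ask about all its jobs. We answer 1 as soon as no blocking set is available. If one is still available after $wb$ rounds, we answer 0.

If $f(S)=0$, then the set $B$ stays available, and the answer is 0. If $f(S)=1$, then every round reveals a new job of $C$. Once all of $C$ is known, no blocking set is available, and the answer is 1. At most $(wb)^2$ questions are asked. $\square$

### 3.3 Inequalities with integral coefficients

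**Proof of Theorem 1.** Since $d(k)$ is increasing, it suffices to consider a valid inequality $ax\le k$ with integral $a\ge0$ and $k\ge1$.

For an integer $w\ge1$, consider the partial schedules of weight at least $w$ that are inclusionwise minimal with this property. Let $\mathcal F_{w,t}$ be the family of job sets of those that finish by time $t$. Its members have at most $w$ elements, it grows with $t$, and it is empty for $w>k$.

For $1\le w\le k$, put

$$f_{w,t}(S)=\begin{cases}1&\text{if }\tau(\mathcal F_{w,t},S)>k+1-w,\\0&\text{otherwise.}\end{cases}$$

Put $f_{w,t}\equiv1$ for $w\le0$ and $f_{w,t}\equiv0$ for $w>k$. We claim that for every arc $e$ from $s$ to $t$, every integer $w$, and every $S$,

$$f_{w+a_e,t}(S\cup J_e)\ge f_{w,s}(S\setminus J_e).\tag{8}$$

If $a_e=0$, this follows from the monotonicity of $\tau$. Let $a_e\ge1$ and $J_e=\{j\}$. We may assume that the right-hand side of (8) is 1 and that $w+a_e\ge1$.

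If $w\le0$, then $w+a_e\le a_e\le k$ and $\{j\}\in\mathcal F_{w+a_e,t}$. Hence $\tau(\mathcal F_{w+a_e,t},S+j)=\infty$, and (8) holds.

If $1\le w\le k$, then every partial schedule that finishes by time $s$ and avoids job $j$ can be extended by $e$. Lemma 2 therefore gives

$$\tau(\mathcal F_{w+a_e,t},S+j)>k-w\ge0.$$

In particular, $\mathcal F_{w+a_e,t}$ is nonempty, so $w+a_e\le k$. As $k-w\ge k+1-(w+a_e)$, the left-hand side of (8) is 1. This proves the claim.

Define $\Phi_t=\sum_{w=1}^kf_{w,t}$. Then $\Phi_0\equiv0$ and $k-\Phi_T=\sum_{w=1}^k(1-f_{w,T})$. Furthermore,

$$\Delta_e(S)=\sum_{w=1-a_e}^{k}\bigl(f_{w+a_e,t}(S\cup J_e)-f_{w,s}(S\setminus J_e)\bigr).\tag{9}$$

By Lemma 3, for $1\le w\le k$ the function $f_{w,t}$ has depth at most $w^2(k+1-w)^2\le(k+1)^4/16$. Each term of (9) thus has depth at most $\lfloor(k+1)^4/8\rfloor$, and it is nonnegative by (8). Lemma 1 now proves the theorem for $k\ge3$.

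For $k\le2$ we examine the same functions more closely. Number the jobs in order of the earliest finishing time of their starts in the support, with jobs that have no such start last. Each family $\mathcal F_{1,t}$ then consists of the singletons $\{1\},\dots,\{m\}$ for some $m\ge0$. If $m>k$, then $f_{1,t}\equiv1$. Hence $f_{1,t}$ depends only on the jobs $1,\dots,k$. For $k=1$, all functions involved depend only on job 1, and Lemma 1 applies with $d=1$.

Let $k=2$. If all families $\mathcal F_{2,t}$ are empty, then all $f_{2,t}$ vanish. Otherwise, let $t_0$ be the first time at which $\mathcal F_{2,t_0}\ne\emptyset$. This family has a member contained in $\{1,i\}$ for some job $i$. Indeed, if a minimal schedule consists of two jobs other than job 1, we can replace its first start by the earliest finishing start of job 1 in the support and pass to a minimal subschedule.

For $t\ge t_0$, we have $\tau(\mathcal F_{2,t},S)\le1$ if and only if some job outside $S$ belongs to all members of $\mathcal F_{2,t}$. That job must be 1 or $i$. Hence $f_{2,t}$ depends only on the jobs 1 and $i$.

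All $f_{w,t}$ therefore have depth at most 2. Once we fix whether $1\in S$, each term of (9) is a nonnegative difference $g-h$, where $g$ and $h$ depend on at most one job each. If both depend on the same job, then $g-h$ is 1-simple. Otherwise $\min g\ge\max h$, and

$$g-h=(g-\min g)+(\min g-h)$$

is again 1-simple. So every term of (9) is 2-simple, and Lemma 1 applies with $d=2$. $\square$

### 3.4 Inequalities with arbitrary coefficients

For real coefficients, we keep track of the number of jobs separately from their weight.

**Proof of Theorem 2.** For an integer $c\ge1$ and a real $\theta>0$, consider the partial schedules that consist of exactly $c$ starts from the support, have weight at least $\theta$, and finish by time $t$. Let $\mathcal F_{c,\theta,t}$ be the family of their job sets. It is empty if $c>k$ or $\theta>\beta$.

Put $g_{\theta,t}(S)=1$ if $\theta\le0$, or if $\tau(\mathcal F_{c,\theta,t},S)>k+1-c$ for some $c\in\{1,\dots,k\}$. Put $g_{\theta,t}(S)=0$ otherwise. By Lemma 3, this function has depth at most

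$$\sum_{c=1}^kc^2(k+1-c)^2=\frac{(k+1)^5-(k+1)}{30}.$$

We claim that $g_{\theta+a_e,t}(S\cup J_e)\ge g_{\theta,s}(S\setminus J_e)$ for every arc $e$ from $s$ to $t$. This is clear if $a_e=0$ or $\theta+a_e\le0$. Otherwise let $J_e=\{j\}$, and assume that the right-hand side is 1.

If $\theta\le0$, then $\{j\}\in\mathcal F_{1,\theta+a_e,t}$, and the claim holds. If $\theta>0$, then $\tau(\mathcal F_{c,\theta,s},S-j)>k+1-c$ for some $c\le k$. Lemma 2 gives

$$\tau(\mathcal F_{c+1,\theta+a_e,t},S+j)>k-c\ge0.$$

This family is nonempty, so $c+1\le k$, and the claim holds again.

Define $\Phi_t=\int_0^\beta g_{\theta,t}\,d\theta$. Then $\Phi_0\equiv0$, $\beta-\Phi_T=\int_0^\beta(1-g_{\theta,T})\,d\theta$, and

$$\Delta_e(S)=\int_{-a_e}^{\beta}\bigl(g_{\theta+a_e,t}(S\cup J_e)-g_{\theta,s}(S\setminus J_e)\bigr)\,d\theta.$$

All integrands are piecewise constant in $\theta$, with finitely many pieces. They are nonnegative and have depth at most $d$. Lemma 1 completes the proof. $\square$

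## 4 Lower bounds

Both lower bounds use a construction that turns a minimal infeasible set of jobs into a facet of $P$. We describe it first.

### 4.1 A class of facet inducing inequalities

Let $J\subset N$ be nonempty, and let $V$ be a set of starts of jobs in $J$. Suppose that $V$ contains no schedule of all jobs in $J$, but that for every $j\in J$ it contains a schedule $\rho_j$ of $J-j$.

Let $v_0$ be a start of a job outside $J$ that overlaps no start in $V$. For each $j\in J$, let $v_j$ be a start of job $j$ within the periods of $v_0$, such that no two of the $v_j$ overlap. Put $O=\{v_j\mid j\in J\}$ and $V^+=V\cup O\cup\{v_0\}$. Let $\mathcal T$ consist of the following partial schedules:

- the schedule $O$;
- the schedules $O-v_j+v$, where $v\in V$ is a start of job $j$;
- the schedules $\rho_j+v_0$, where $j\in J$.

**Lemma 4** *(a) If all schedules in $\mathcal T$ satisfy $ax=\beta$, then $a_v=\beta/|J|$ for all $v\in V^+$.*

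*(b) There is a facet inducing inequality $ax\le|J|$ with nonnegative integral coefficients that are equal to 1 on $V^+$.*

*(c) Let $ax\le|J|$ be valid, with $a\geq0$ and $a=1$ on $V^+$. Let $v$ be a start of a job $j$ that does not overlap $v_0$. Then $a_v\le1$ if $j\in J$, and $a_v=0$ if $j\notin J$.*

**Proof.** Comparing $O$ with $O-v_j+v$ gives $a_v=a_{v_j}$. Comparing $O$ with $\rho_j+v_0$ then gives $a_{v_0}=a_{v_j}$. This proves (a).

A partial schedule in $V^+$ with $|J|+1$ jobs would contain $v_0$, and so it would schedule all of $J$ in $V$. Hence $x(V^+)\le|J|$ is valid. It is tight on $\mathcal T$, so by (a) it induces a facet of the full-dimensional polytope obtained by restricting $P$ to the variables in $V^+$. Sequential lifting (Padberg [1973]) gives (b).

For (c), apply the inequality to $O-v_j+v$ if $j\in J$, and to $O+v$ otherwise. $\square$

### 4.2 The size of a relaxation

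We use three published results. The *sum-of-squares degree* of $f:\{0,1\}^m\to\mathbb R_+$ is the least $D$ such that $f$ is a sum of squares of polynomials of degree at most $D/2$ on the cube.

1. Suppose that $Q$ has a linear or semidefinite formulation of size $s$. Then every matrix of slacks of points of $Q$ in inequalities valid for $Q$ has positive semidefinite rank at most $s+1$ (Yannakakis [1991], Fawzi et al. [2015]).

2. Suppose that $f$ has sum-of-squares degree $D+2$. For $h\ge2m$, consider the matrix with entries $f(z_I)$, indexed by the $m$-subsets $I$ of $\{1,\dots,h\}$ and the vectors $z\in\{0,1\}^h$. Its positive semidefinite rank is at least $c_f(h/\log h)^{D/4}$, where $c_f>0$ depends only on $f$ (Lee, Raghavendra, and Steurer [2015, Theorem 1.8]).

3. There are constants $C,\varepsilon>0$ such that for all large $m$ there is an unsatisfiable formula on $m$ variables with at most $Cm$ clauses, each on three distinct variables, with the following property. Some linear functional on the polynomials of degree at most $\varepsilon m$ on the cube maps 1 to 1, is nonnegative on squares of polynomials of degree at most $\varepsilon m/2$, and vanishes on the indicator of the violation of each clause (Grigoriev [2001], Schoenebeck [2008]).

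**Proof of Theorem 3.** Let $m=\lfloor k/(C+1)\rfloor$, and let $\psi$ be a minimal unsatisfiable subformula of the formula in 3. Let $f(z)$ be the number of clauses of $\psi$ violated by $z$, minus 1. Then $f\ge0$, and the functional maps $f$ to $-1$. Hence the sum-of-squares degree of $f$ exceeds $\varepsilon m$.

We use a standard type of encoding of satisfiability by intervals (compare Spieksma [1999]). Take $h$ Boolean variables and all $8\binom h3$ clauses on three of them. Each literal gets a window of $\ell=4\binom{h-1}2$ consecutive periods, one for each clause that contains it. Each variable gets a job of length $\ell$, with two designated starts that fill the windows of its two literals. Each clause gets a job of length 1, with three designated starts in its periods in the windows of its literals.

After the windows we place a block that is partitioned into one start $v_j$ for each of these jobs. One further job has a start $v_0$ that fills the block. Then $n=8\binom h3+h+1$ and $T=44\binom h3\le6n$.

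For $z\in\{0,1\}^h$, define a partial schedule $\sigma(z)$ as follows. It contains $v_0$. Each variable job fills the window of its false literal. Each satisfied clause is scheduled in the window of one of its true literals.

For an $m$-subset $I$, write $\psi$ on the variables in $I$. Let $J$ consist of the jobs of its clauses and of the variables that occur in them, and let $V$ be the set of their designated starts. Note that $|J|\le k$.

A schedule of $J$ in $V$ would satisfy $\psi$, so there is none. By minimality, $J$ without any one clause job can be scheduled. If a variable job is omitted, choose a clause that contains the variable and schedule the other jobs according to an assignment that satisfies the other clauses. The period of the chosen clause in a window of the omitted variable is then free.

Thus Lemma 4 gives a facet inducing inequality with right-hand side $|J|$. By part (c), the designated starts of jobs outside $J$ have coefficient zero. The slack of $\sigma(z)$ in this inequality is therefore $f(z_I)$.

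By 1 and 2, a formulation of $Q$ of size $s$ satisfies

$$s+1\ge c_f(h/\log h)^{(\varepsilon m-2)/4}.$$

Since $n=\Theta(h^3)$ and $m=\Theta(k)$, the theorem follows by taking $h$ large. $\square$

For $T=O(n)$, the order of this exponent is best possible. Consider a valid inequality with integral coefficients and right-hand side at most $k$. Repeatedly select an earliest finishing start of its support, and delete all starts that belong to the same job or occupy its last period. The selected starts form a partial schedule, so there are at most $k$ of them. Hence the support is covered by at most $2k$ of the rows (1) and (2).

The projection of $P$ onto the variables in $2k$ rows has at most $(nT+1)^{2k}$ vertices. For every choice of rows, we can require the projection of $x$ to be a convex combination of these vertices. This linear program implies all the inequalities in question and has size $(nT)^{O(k)}$.

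### 4.3 Exact separation and exact formulations

Let $H$ be a 3-partite graph with at least one edge and with vertex set $U$, where $|U|=h$. We encode $H$ by $O(\log h)$ jobs.

Let $B=2^q$ be the smallest power of 2 greater than $h$. Number the vertices of each class by distinct elements of $\{1,\dots,B-1\}$. The *code* of an edge is $(c_1,c_2,c_3)$, where $c_i$ is the number of its endpoint in class $i$, or 0 if it has none.

There are four groups of short jobs, with scales $(s_1,s_2,s_3,s_4)=(1,B,B^2,B^2)$. Group $g$ has $q$ jobs, of lengths $s_g2^i$ for $0\le i<q$. Let $\Lambda$ be the total length of the short jobs. There are also four long jobs $G_1,\dots,G_4$ of length $L=\Lambda+1$. The total length of all these jobs is $M=4L+\Lambda$.

For $r=0,\dots,4$, *zone* $r$ is the time interval $[rL,rL+\Lambda]$. The jobs of the groups 1, 2, 3, and 4 may be placed anywhere within the zones $\{0,2\}$, $\{1,3\}$, $\{1,4\}$, and $\{2,3\}$, respectively. Job $G_r$ may start at time $(r-1)L+\omega_r$ for the following offsets $\omega_r$, all of which lie in $[0,\Lambda]$.

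| Job | Offset | Permitted values |
|---|---|---|
| $G_1$ | $i$ | $i=0$, or $i$ numbers a vertex of class 1 |
| $G_2$ | $c_1+Bc_2+B^2c_3$ | $(c_1,c_2,c_3)$ is the code of an edge |
| $G_3$ | $B-1+Bi+B^2(B-1)$ | $i=0$, or $i$ numbers a vertex of class 2 |
| $G_4$ | $B^3-1+B^2i$ | $i=0$, or $i$ numbers a vertex of class 3 |

We identify the starts of $G_1$, $G_3$, and $G_4$ that have $i\ne0$ with the vertices in $U$. Let $V_0$ be the set of all other permitted starts.

**Lemma 5** *For $I\subseteq U$, the set $V_0\cup I$ contains a schedule of all $4q+4$ jobs if and only if $I$ contains an edge of $H$.*

**Proof.** Such a schedule fills $[0,M]$ without idle time. Since $\omega_r\le\Lambda<L$, the long jobs appear in order, and a short job in zone $r$ follows $G_r$ and precedes $G_{r+1}$, as far as these exist. Hence $\omega_r$ is the total length of the short jobs in the zones $0,\dots,r-1$.

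Let $s_gc_g$ be the total length of the jobs of group $g$ in the earlier of its two zones, so that $0\le c_g<B$. Then

$$\omega_1=c_1,\qquad\omega_2=c_1+Bc_2+B^2c_3,$$

$$\omega_3=B-1+Bc_2+B^2(c_3+c_4),\qquad\omega_4=B^3-1+B^2c_3.$$

Thus $(c_1,c_2,c_3)$ is the code of an edge, and $G_1$, $G_3$, and $G_4$ use $i=c_1$, $i=c_2$, and $i=c_3$, respectively. Both endpoints of this edge therefore lie in $I$.

Conversely, take the code of an edge in $I$ and put $c_4=B-1-c_3$. Distribute each group over its two zones according to the binary digits of $c_g$, and schedule the jobs without idle time. All starts used lie in $V_0\cup I$. $\square$

**Proof of Theorem 4.** Add a job $Y$ of length $M$. Let $J$ be the resulting set of jobs, and put $k=|J|=4q+5$. Let $V$ consist of $V_0$, all starts of the jobs in $J-Y$ that lie within $[M,2M-1]$, and the two starts of $Y$ that fill $[0,M]$ and $[M,2M]$.

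The interval $[M,2M-1]$ is too short for all jobs of $J-Y$. By Lemma 5, the set $V\cup I$ therefore contains a schedule of $J$ if and only if $I$ contains an edge.

On the other hand, $V$ contains a schedule of $J-j$ for every $j\in J$. If $j\ne Y$, put $Y$ in $[0,M]$ and the other jobs in $[M,2M-1]$. If $j=Y$, use one start of $V_0$ and put the other jobs in $[M,2M-1]$.

Finally, add a job whose start $v_0$ fills $[2M,4M]$, and partition this interval into starts $v_j$ for $j\in J$. Then $n=k+1$ and $T=4M=O(h^3)=2^{O(k)}$. Lemma 4 applies to $V$, and also to $V\cup I$ for every stable set $I$.

Let $x^0$ be the average of the incidence vectors of the schedules in the list $\mathcal T$ that belongs to $V$. Put $\eta=1/(kh|\mathcal T|)$. For $\xi\in\mathbb R^U$, extended by zeros, define

$$x(\xi)=(1-\eta/k)\,x^0+\eta\,\xi.$$

Let $A(H)$ be the set of all $\xi\ge0$ with $\xi(I)\le1$ for every stable set $I$. We claim that

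$$x(\xi)\in R_k\iff\xi\in A(H).\tag{10}$$

Suppose that $x(\xi)\in R_k$. Then $\xi\ge0$, because $x^0$ vanishes on $U$. For a stable set $I$, Lemma 4(b) gives a facet inducing inequality $ax\le k$ with coefficients 1 on $V^+\cup I$. Hence $k\ge ax(\xi)\ge k-\eta+\eta\,\xi(I)$, and so $\xi(I)\le1$.

Conversely, let $\xi\in A(H)$, and let $ax\le\beta$ be valid, with integral $a\ge0$ and $\beta\in\{1,\dots,k\}$. Note that $\xi\in[0,1]^U$ and that all coefficients are at most $k$. If some schedule in $\mathcal T$ is not tight, then

$$ax(\xi)\le\beta-1/|\mathcal T|+\eta kh=\beta.\tag{11}$$

If all are tight, then Lemma 4(a) and integrality give $\beta=k$ and $a=1$ on $V^+$. By Lemma 4(c), the coefficients on $U$ are 0 or 1. The set $I$ of vertices with coefficient 1 is stable, since otherwise a schedule of $J$ together with $v_0$ would have weight $k+1$. Hence $ax(\xi)=k-\eta+\eta\,\xi(I)\le k$. This proves (10).

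Now let $G$ be any graph with at least one edge, and obtain $H$ by subdividing each edge twice. Then $H$ is 3-partite, and its stability number is that of $G$ plus the number of edges of $G$ (Poljak [1974]).

(a) Let $\kappa$ be a positive integer, and let all entries of $\xi$ equal $1/\kappa$. By (10), the point $x(\xi)$ lies outside $R_k$ if and only if $H$ has a stable set of more than $\kappa$ vertices. It satisfies (1) and (2), because (11) holds for all $\xi\in[0,1]^U$ when $\beta<k$. The construction takes polynomial time. An algorithm with running time $(nT)^{2^{o(k)}}$ would solve the stable set problem in time $2^{h^{o(1)}}$, contrary to the Exponential Time Hypothesis.

(b) By (10), a linear formulation of $R_k$ of size $s$ gives one of $A(H)$ of size $s$. The stable set polytope of $H$ is the anti-blocker of $A(H)$. By linear programming duality (Martin [1991]), it therefore has a formulation of size at most $s+h+1$.

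The stable set polytope of $G$ is a projection of the face of that of $H$ on which exactly one subdivision vertex of each edge is chosen. Fiorini et al. [2015] give graphs $G$ with $m$ vertices for which every linear formulation of the stable set polytope has size $2^{\Omega(\sqrt m)}$. Since $h=O(m^2)$ and $h=2^{\Theta(k)}$, we obtain $s\ge2^{2^{\Omega(k)}}$. $\square$

### 4.4 Conclusions

For every fixed right-hand side, the bound given by all valid inequalities with integral coefficients can be reached or exceeded by a linear program whose size is linear in the planning horizon. No list of the inequalities is needed.

Two questions remain open. First, for relaxations of size linear in $T$, the best exponent of $n$ lies between $\Omega(k)$ and $O(k^4)$, and we have not determined it. Second, we have not carried out computational experiments. The levels that we prove sufficient for $k\ge3$ are too large for direct use, but the levels 1 and 2, which cover right-hand sides 1 and 2, are natural candidates for such a study.
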